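# The Size of Coresets for Euclidean MaxCut

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An $\epsilon$-coreset for MaxCut, as defined by Frahling and Sohler [8], moves $n$ points of $\mathbb R^d$ to few locations and changes the value of every cut by at most $\epsilon$ times the maximum cut. They state a size bound of $O(\epsilon^{-d}\log n)$ for constant $d$. We determine the worst-case size for all $n$, all $d$ and all $\epsilon$ below an absolute constant. Up to absolute constant factors in the size and in $\epsilon$, it is

$$\min\Big\{n,\ \max_{1\le t\le d}(\epsilon t)^{-t}+\epsilon^{-1}\log(2+\epsilon n)\Big\}.$$

For constant $d$ and $n\ge\epsilon^{-d-1}$ this is $\Theta(\epsilon^{-d}+\epsilon^{-1}\log n)$, so the logarithm is necessary but only additive. For $d\ge1/\epsilon$ the maximum over $t$ is $2^{\Theta(1/\epsilon)}$.

We also bound the memory needed to maintain a coreset in a dynamic stream over $\{1,\dots,\Delta\}^d$. For large enough $\Delta$, and up to factors polynomial in $d\log(\Delta/\epsilon)$, it is $\epsilon^{-d}$ for constant $d\ge3$ and $2^{\Theta(1/\epsilon)}$ for $d\ge1/\epsilon$.

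**Keywords:** Coresets, Lower Bounds, MaxCut, Streaming Algorithms

## 1. INTRODUCTION

A point set that is too large to store has to be replaced by a summary. Often we do not know in advance which question will be asked. For example, we may later want to split the points into two distant groups, subject to constraints that are not yet known. A summary that preserves only the optimal value is then of little use. We need one that preserves the value of every solution.

Frahling and Sohler [8] gave such summaries, called coresets, for $k$-median, $k$-means and MaxCut. They maintained them in *dynamic geometric data streams* [11], where a set of points from $\{1,\dots,\Delta\}^d$ changes by insertions and deletions. All their coresets come from one grid construction, and for constant $k$ and $d$ all have the stated size $O(\epsilon^{-d}\log n)$. They close by asking whether clustering coresets of size independent of $n$ can be maintained.

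For $k$-median, neither $n$ nor $d$ has to appear in the size of a coreset [10, 16]. For MaxCut the definition in [8] is different, because a cut has no centers: each input point is assigned to a coreset point, and all $2^n$ cuts must be preserved. In this paper we find out how small these coresets can be.

### 1.1 Related work

Fernandez de la Vega and Kenyon [7] gave an approximation scheme for metric MaxCut. Lammersen, Sidiropoulos and Sohler [13] reduced the dimension of Euclidean instances to $\mathrm{poly}(1/\epsilon)$. Together with [8] this gives summaries of size $\exp(\mathrm{poly}(1/\epsilon))\log n$.

Chen, Jiang and Krauthgamer [3] showed that $O(\epsilon^{-4})$ importance samples preserve the optimal value, and drew such samples in dynamic streams. Bender and Krauthgamer [1] studied the sample complexity of the value further. Menand and Waingarten [14] gave streaming access to one near-optimal cut. These three results do not give coresets for all cuts. Dallal and Krauthgamer [5] considered coresets for the complementary min-sum objective. We know of no earlier lower bound for the MaxCut coresets of [8].

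A coreset approximates the distance matrix by a block-constant matrix, as the weak regularity lemma of Frieze and Kannan [9] does for bounded matrices. That lemma uses $2^{O(1/\epsilon^2)}$ classes, and Conlon and Fox [4] proved this optimal for graphs. A related partitioning problem for vectors, the minimization of covariance loss, was studied by Boedihardjo, Strohmer and Vershynin [2] and by Jain, Sah and Sawhney [12].

### 1.2 Our Contribution

Let
$$G(d,\epsilon)=\max_{t\in\{1,\dots,d\}}(\epsilon t)^{-t}.$$
This equals $(\epsilon d)^{-d}$ for $d\le1/(e\epsilon)$, and it never exceeds $e^{1/(e\epsilon)}$. Theorems 1 and 2 prove the size bound in the abstract. Theorems 3 and 4 show that $G$ also governs the space in a stream when $d\ge3$. Figure 1 lists the two extreme cases.

| | Upper bound from [8, 13] | This paper (tight) |
|---|---|---|
| Size, constant $d$ | $O(\epsilon^{-d}\log n)$ | $\Theta(\epsilon^{-d}+\epsilon^{-1}\log n)$ |
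| Size, $d\ge1/\epsilon$ | $\exp(\mathrm{poly}(1/\epsilon))\log n$ | $2^{\Theta(1/\epsilon)}+\Theta(\epsilon^{-1}\log n)$ |
| Space, constant $d\ge3$ | $\epsilon^{-2d-4}$ | $\epsilon^{-d}$ |
| Space, $d\ge1/\epsilon$ | $\exp(\mathrm{poly}(1/\epsilon))$ | $2^{\Theta(1/\epsilon)}$ |

*Figure 1: Bounds for small $\epsilon$ and large enough $n$ and $\Delta$. Space bounds omit polylogarithmic factors and factors polynomial in $d$.*

In particular, the MaxCut analogue of the closing question of [8] has a negative answer, even offline and on a line.

The analysis in [8] bounds the total distance by which points are moved. To match the lower bound we move points up to $\min(d,1/\epsilon)$ times farther than that analysis allows, and make the errors cancel in all cuts at once. An inversion first turns the instance into one of bounded diameter. On each small piece we then factor the distance matrix through Euclidean space and round the leading coordinates of the factorization.

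Weighting points by their distance from the center goes back to [7]. Quantizing principal components follows [2, 12].

## 2. PRELIMINARIES

Let $P$ be a multiset of $n$ points in $\mathbb R^d$. Copies of a point count as different elements. We write $|\cdot|$ for the Euclidean norm, which for matrices is the Frobenius norm. For $A\subseteq P$ let $cut(A)=\sum_{x\in A,\,y\in P\setminus A}|x-y|$, and let $Opt=\max_A cut(A)$.

**DEFINITION 2.1 [8].** *Let $\pi:P\to\mathbb R^d$. The multiset $\pi(P)$ is an $\epsilon$-coreset if for every $A\subseteq P$*
$$\Big|cut(A)-\sum_{x\in A,\,y\in P\setminus A}|\pi x-\pi y|\Big|\le\epsilon\cdot Opt.$$
*Its size is the number of its distinct points.*

Hidden constants are absolute unless $d$ is declared constant. We fix a sufficiently large absolute constant $K$ and then a sufficiently small one, $\epsilon_0$. We use four known facts.

* **Volume bounds.** The unit ball of $\mathbb R^t$ contains at least $\gamma^{-t}$ points with pairwise distances at least $\gamma$. A ball of radius $R$ can be covered by $(1+2R/r)^t$ balls of radius $r$.
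* **Khintchine's inequality [17].** A vector $g$ of independent uniform signs satisfies $\mathbf E|\langle g,z\rangle|\ge|z|/\sqrt2$.
* **Schoenberg's theorem [15].** Every finite Euclidean set has a map $\Phi$ into a Euclidean space with $|\Phi x-\Phi y|^2=|x-y|$.
* **Center of gravity [7, 8].** Let $o$ be the center of gravity of $P$ and $\rho=\frac1n\sum_x|x-o|$. Then $Opt\ge n^2\rho/4$. Indeed, a random cut has expected value $\frac14\sum_{x,y}|x-y|$, and $\sum_y|x-y|\ge n|x-o|$.

## 3. LOWER BOUNDS ON THE SIZE

Our lower bounds use only that a coreset cannot tell apart points with the same image.

**DEFINITION 3.1.** *A partition of $P$ into classes is $\epsilon$-faithful if $|cut(A)-cut(A')|\le2\epsilon\cdot Opt$ whenever $A$ and $A'$ contain equally many points of every class.*

The preimages of the points of an $\epsilon$-coreset form an $\epsilon$-faithful partition.

**CLAIM 3.2.** *Let $(x_i,x_i')$ be disjoint pairs, each inside a class of an $\epsilon$-faithful partition. Let $Z$ be the set of unpaired points. For every $g:Z\to[-1,1]$,*
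$$\sum_i\Big|\sum_{z\in Z}g(z)\big(|x_i-z|-|x_i'-z|\big)\Big|\le2\epsilon\cdot Opt.$$

**Proof:** By convexity we may assume that $g$ has values $\pm1$. Order each pair so that its inner sum is nonnegative. Let $A=g^{-1}(-1)\cup\{x_i\}_i$ and $A'=g^{-1}(-1)\cup\{x'_i\}_i$. These sets have the same class counts. They cut the same edges inside $Z$ and the same edges among the paired points. Hence the left side equals $cut(A)-cut(A')$. $\square$

### 3.1 Dependence on the dimension

We call the points of $Y=\{\pm e_1,\dots,\pm e_t\}\subset\mathbb R^t$ *anchors*. Let $\varphi(x)=(|x-y|)_{y\in Y}$.

**CLAIM 3.3.** *For $x,x'$ in the unit ball, $|\varphi(x)-\varphi(x')|\ge|x-x'|/\sqrt2$.*

**Proof:** Let $\eta=\varphi(x)-\varphi(x')$. We have $4\langle x,e_i\rangle=|x+e_i|^2-|x-e_i|^2$, and all distances are at most 2. So $|\langle x-x',e_i\rangle|\le|\eta_{e_i}|+|\eta_{-e_i}|$. Now square and sum over $i$. $\square$

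**LEMMA 3.4.** *Let $n\ge4t$, $\gamma=300\epsilon t\le1$ and $M=\min\{\lceil\gamma^{-t}\rceil,\lfloor n/2\rfloor\}$. There is a multiset of $n$ points in the unit ball of $\mathbb R^t$ whose $\epsilon$-faithful partitions all have more than $M/2$ classes.*

**Proof:** Let $X$ be a $\gamma$-separated set of $M$ points in the ball. Take $\lfloor n/(2M)\rfloor$ copies of $X$ and $\lfloor n/(4t)\rfloor\ge n/(8t)$ copies of each anchor. Put the remaining points at the origin. Then $Opt\le n^2/2$.

Suppose there are at most $M/2$ classes. Inside each copy of $X$, pair up points of the same class. At most one point per class is left over, so each copy gives at least $M/4$ pairs. In total there are at least $n/16$ pairs.

Give every anchor a random sign. Let $g$ equal this sign on the copies of the anchor and 0 elsewhere. By Khintchine's inequality and Claim 3.3, the sum in Claim 3.2 has expectation at least
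$$\frac n{16}\cdot\frac n{8t}\cdot\frac\gamma2>\epsilon n^2\ge2\epsilon\cdot Opt.$$
This is a contradiction. $\square$

### 3.2 Dependence on the number of points

**LEMMA 3.5.** *Let $n\ge4$ and $\epsilon\le1/100$. There is a multiset of $n$ points in $[0,n]$ whose $\epsilon$-faithful partitions all have $\Omega(\min\{n,\epsilon^{-1}\log(2+\epsilon n)\})$ classes.*

**Proof:** Let $q=\min\{\lfloor1/(100\epsilon)\rfloor,\lfloor n/4\rfloor\}$ and $L=\lfloor\log_2(n/q)\rfloor-1\ge1$. For $1\le j\le L$ and $0\le i<q$, put $\lfloor n/(2^{j+1}q)\rfloor$ points at the *site* $2^j(1+i/q)$. Put the remaining points, at least $n/2$ of them, at 0. The sum of all points is at most $nL$, so $Opt\le n^2L$.

It suffices to show that there are more than $qL/2$ classes. Suppose not. Among the nonzero points of each class, pair the smallest with the largest and continue inwards. The total length of these pairs equals the sum of the distances to a median of these points. We choose the median to be a site.

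At least $qL/2$ sites are not chosen for any class. Such a site, with index $j$, holds at least $n/(2^{j+2}q)$ points and has distance at least $2^{j-1}/q$ from all other sites. So the pairs have total length at least $nL/(16q)$.

Let $g$ be 1 at the origin and 0 elsewhere. Claim 3.2 gives $n^2L/(32q)\le2\epsilon n^2L$, contrary to the choice of $q$. $\square$

**THEOREM 1.** *For all $n,d\ge1$ and $0<\epsilon\le\epsilon_0$ there is a set of $n$ distinct points in $\{1,\dots,\Delta\}^d$, with $\Delta=O(n^2/\epsilon)$, for which every $\epsilon$-coreset has size*
$$\Omega\big(\min\{n,\ G(d,K\epsilon)+\epsilon^{-1}\log(2+\epsilon n)\}\big).$$
*The same bound holds for the number of classes of every $\epsilon$-faithful partition.*

**Proof:** We may assume $n\ge4$. Apply Lemmas 3.4 and 3.5 with $2\epsilon$ in place of $\epsilon$, and take the example with the larger bound. In Lemma 3.4 use the $t$ that attains $G(d,K\epsilon)$. Then $K\epsilon t\le1$, so $\gamma\le1/2$ and $\gamma^{-t}\ge G(d,K\epsilon)$. If $n<4t$, use $t=\lfloor n/4\rfloor$ instead, for which $\gamma^{-t}\ge2^t>n/4$.

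Both examples have $Opt=\Omega(n^2)$. For a small constant $c$, move each point by at most $c\epsilon$ so that the points become distinct vertices of a grid of spacing $c\epsilon/(2n)$. Every cut changes by at most $\epsilon\cdot Opt/2$. So an $\epsilon$-faithful partition of the new set is $2\epsilon$-faithful for the old one. Scaling and translating finishes the proof. $\square$

## 4. A MATCHING CONSTRUCTION

Let $\epsilon\le1/2$, $D=\min\{d,\lceil1/\epsilon\rceil\}$ and $\delta=2\epsilon D$. The case $\rho=0$ is trivial, so we normalize to $o=0$ and $\rho=1$. For $\pi:P\to P$ define
$$err(\pi)=\max_{g,h:P\to[-1,1]}\Big|\sum_{x,y\in P}g(x)h(y)\big(|x-y|-|\pi x-\pi y|\big)\Big|.$$
Since $Opt\ge n^2/4$, a map with $err(\pi)=O(\epsilon n^2)$ gives an $O(\epsilon)$-coreset.

The *weight* of $x$ is $w(x)=\sqrt{1+|x|^2}$. The total weight $W$ lies between $n$ and $2n$. Let $\sigma x=(x,1)/w(x)^2\in\mathbb R^{d+1}$ be the inversion of $(x,1)$ in the unit sphere, and let $\chi(x,y)=|\sigma x-\sigma y|$. Expanding the square and using $|\sigma x|=1/w(x)$ gives
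$$|x-y|=w(x)\,w(y)\,\chi(x,y),\qquad \chi(x,y)\le\frac1{w(x)}+\frac1{w(y)}.\tag{1}$$

By Schoenberg's theorem we can fix $\Phi$ with $|\Phi x-\Phi y|^2=\chi(x,y)$ on $P$. A *test function* is a function on $P$ of one of the forms
$$f_h(x)=\frac1W\sum_{y\in P}h(y)w(y)\chi(x,y)\qquad\text{or}\qquad f_\xi(x)=\sqrt\epsilon\,\langle\xi,\Phi x\rangle,$$
where $h:P\to[-1,1]$ and $|\xi|\le1$. A *ring* is a set $\{x\in P:e^{i\epsilon}\le w(x)<e^{(i+1)\epsilon}\}$ with $i\in\mathbb Z$.

**CLAIM 4.1.** *Suppose $\pi$ maps every ring into itself, and $\sum_xw(x)|f(x)-f(\pi x)|\le T$ for all test functions $f$. Then $err(\pi)=O(\epsilon n^2+nT+T^2/\epsilon)$.*

**Proof:** By (1), $|\pi x-\pi y|=w(x)w(y)\big(\chi(\pi x,\pi y)\pm O(\epsilon)\big)$. The $O(\epsilon)$ terms contribute $O(\epsilon W^2)$. Next we have the identity
$$\begin{aligned}\chi(x,y)-\chi(\pi x,\pi y)={}&[\chi(x,y)-\chi(\pi x,y)]+[\chi(x,y)-\chi(x,\pi y)]\\&+2\langle\Phi x-\Phi\pi x,\ \Phi y-\Phi\pi y\rangle.\end{aligned}$$
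Multiply it by $g(x)h(y)w(x)w(y)$ and sum. The test functions $f_h$ and $f_g$ show that each bracket contributes at most $WT$ in absolute value. The functions $f_\xi$ show that $|\sum_xg(x)w(x)(\Phi x-\Phi\pi x)|\le T/\sqrt\epsilon$, and likewise for $h$. So the last term contributes at most $2T^2/\epsilon$. $\square$

### 4.1 Blocks

A *block* is a subset of a ring. We use *thin* blocks, of $\chi$-diameter at most $2\epsilon$, and *thick* blocks, of $\chi$-diameter at most $\delta$. Let $\Lambda=\epsilon^{-1}\log(2+\epsilon n)$.

**LEMMA 4.2.** *$P$ can be partitioned into $O(\Lambda)$ thin blocks and a number of thick blocks that is $(O(1)/(\epsilon D))^D$ for $d\ge2$ and $O(\Lambda)$ for $d=1$.*

**Proof:** Fewer than $2/\epsilon$ points have weight above $2+\epsilon n$. Each forms its own thin block. Group the remaining points of weight at least $1/\epsilon$ by ring. By (1) this gives $O(\Lambda)$ thin blocks.

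Next, group the remaining points of weight at least $1/(\epsilon D)$ by ring. By (1) this gives at most $2+\epsilon^{-1}\ln D$ thick blocks. This is within the bound, because $\epsilon D\le2$ implies $\epsilon^{-1}\le D\,(2/(\epsilon D))^D$.

If points are still left, then $D=d$, and they lie in *shells* $2^j\le w<2^{j+1}$ with $j\ge0$ and $\epsilon d2^j<1$. Cover shell $j$ by $(5/(\epsilon d2^j))^d$ Euclidean balls of radius $\epsilon d4^j$. The points of the shell in one ball have $\chi$-diameter at most $\delta$. Since $w$ is 1-Lipschitz, $\ln w$ varies by at most $2\epsilon d2^j$ on them, so they meet at most $4d2^j$ rings.

Shell $j$ therefore needs at most $4d\,(5/(\epsilon d))^d\,2^{j(1-d)}$ thick blocks. For $d\ge2$ these numbers form a geometric series. For $d=1$ there are $O(\log(2+\epsilon n))$ nonempty shells. $\square$

A test function varies by at most $2\epsilon$ on a thin block. On a thick block it may vary by $2\epsilon D$. We now recover this factor $D$ by splitting the block into $2^{O(D)}$ parts.

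### 4.2 Splitting a thick block

For a positive semidefinite matrix $B$ of trace at most 1 let
$$\mathcal T(B)=\{B^{1/2}\zeta+\zeta':\ |\zeta|\le1,\ |\zeta'|\le D^{-1/2}\}.$$
All its vectors have norm at most 2.

**LEMMA 4.3.** *For every thick block $Q$ there are such a matrix $B$ and vectors $a(x)$, $x\in Q$, of norm at most 1 with the following property. On $Q$, every test function equals a constant plus $8\delta\langle\theta,a(x)\rangle$ for some $\theta\in\mathcal T(B)$.*

**Proof:** Fix $x_0\in Q$. For $x\in Q$ and $y\in P$ put $u=(\sigma x-\sigma x_0)/\delta$ and $v=(\sigma y-\sigma x_0)/\delta$. Then $|u|\le1$ and
$$\chi(x,y)-\chi(x_0,y)=\delta\,(|u-v|-|v|).$$
We write the right side as an inner product.

*Case $|v|\le4$.* Let $\Psi=(\Phi-\Phi x_0)/\sqrt\delta$. Then $|\Psi x|^2=|u|$, $|\Psi y|^2=|v|$ and $|\Psi x-\Psi y|^2=|u-v|$. Hence
$$|u-v|-|v|=\big\langle(|u|,\Psi x),\ (1,-2\Psi y)\big\rangle.$$
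The two vectors have norms at most $\sqrt2$ and $\sqrt{17}$.

*Case $|v|>4$.* Let $\alpha=(u,|u|^2)/\sqrt2$ and $\beta=\sqrt2\,(2v,-1)/|v|^2$. Then $|\alpha|\le1$, $|\beta|\le3/|v|<1$ and $|u-v|=|v|\sqrt{1-\langle\alpha,\beta\rangle}$. The series $1-\sqrt{1-z}=\sum_{j\ge1}c_jz^j$ has positive coefficients with sum 1. Hence
$$|u-v|-|v|=\Big\langle\bigoplus_j\sqrt{c_j}\,\alpha^{\otimes j},\ -|v|\bigoplus_j\sqrt{c_j}\,\beta^{\otimes j}\Big\rangle.$$
These vectors have norms at most 1 and $|v||\beta|\le3$.

Let $a(x)=\frac1{\sqrt3}\big(|u|,\Psi x,\bigoplus_j\sqrt{c_j}\alpha^{\otimes j}\big)$. The two cases give vectors $b(y)$ of norm at most $\sqrt{51}/8<1$ with
$$\chi(x,y)=\chi(x_0,y)+8\delta\langle a(x),b(y)\rangle.$$
We work in the finite-dimensional span of all $a(x)$ and $b(y)$. Set $B=\frac1W\sum_yw(y)b(y)b(y)^T$.

The function $f_h$ has the required form with $\theta=\frac1W\sum_yh(y)w(y)b(y)$. By Cauchy–Schwarz, $|\langle\theta,z\rangle|\le|B^{1/2}z|$ for every $z$. So $\theta=B^{1/2}\zeta$ with $|\zeta|\le1$.

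The function $f_\xi$ equals a constant plus $\sqrt{\epsilon\delta}\langle\xi,\Psi x\rangle$. So it has the required form with $|\theta|\le\sqrt{3\epsilon\delta}/(8\delta)\le D^{-1/2}$. $\square$

**LEMMA 4.4.** *$Q$ can be split into at most $2^{8D}$ parts so that the following holds. If $\bar a(x)$ is $a(x)$ minus the mean of $a$ over the part of $x$, then for all $\theta\in\mathcal T(B)$*
$$\sum_{x\in Q}\langle\theta,\bar a(x)\rangle^2\le49\,|Q|/D^2.$$

**Proof:** If $|Q|<4D^2$, use singletons. Otherwise let $A=\frac1{|Q|}\sum_xa(x)a(x)^T$. Adding zero coordinates, we may assume that the dimension exceeds $D$.

Let $p_1,p_2,\dots$ be orthonormal eigenvectors of $B$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. Let $q_1,q_2,\dots$ be orthonormal eigenvectors of $A$, ordered in the same way. Both traces are at most 1, so in both matrices all eigenvalues after the $D$-th are at most $1/D$.

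Let $z(x)\in\mathbb R^{2D}$ have the coordinates
$$D\sqrt{\lambda_j}\,\langle p_j,a(x)\rangle\quad\text{and}\quad\sqrt D\,\langle q_j,a(x)\rangle,\qquad j\le D.$$
By Cauchy–Schwarz, $\|z(x)\|_1\le2D$. Round every coordinate of every $z(x)$ to an adjacent integer, independently and without bias. Call the result $\hat z(x)=z(x)+r(x)$. Points with equal $\hat z$ form a part. Since $\|\hat z(x)\|_1\le4D$, there are at most $2^{2D}\binom{6D}{2D}\le2^{8D}$ parts.

Let $H=\frac1{|Q|}\sum_xr(x)r(x)^T$. The matrix $\mathbf EH$ is diagonal with entries at most $1/4$. Independence and $|r(x)|^2\le2D$ give $\mathbf E|H-\mathbf EH|^2\le4D^2/|Q|\le1$. So we can fix a rounding for which all eigenvalues of $H$ are at most 2.

Now let $\theta\in\mathcal T(B)$. We can write $\theta=\sum_{j\le D}\zeta_j\sqrt{\lambda_j}\,p_j+\theta'$ with $\sum\zeta_j^2\le1$ and $|\theta'|\le2/\sqrt D$. Let $\theta''$ be the component of $\theta'$ orthogonal to $q_1,\dots,q_D$. Let $\tau\in\mathbb R^{2D}$ have the coordinates $\zeta_j$ and $\sqrt D\langle\theta',q_j\rangle$, so that $|\tau|\le3$. Then
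$$\langle\theta,a(x)\rangle=\frac{\langle\tau,\hat z(x)\rangle}D-\frac{\langle\tau,r(x)\rangle}D+\langle\theta'',a(x)\rangle.$$

The first term is constant on every part. The other two have root mean squares over $Q$ of at most $3\sqrt2/D$ and $2/D$, whose sum is below $7/D$. The lemma follows, because the mean is the best constant approximation in mean square on each part. $\square$

### 4.3 Size of the coreset

Let $\Pi$ be the partition of $P$ into the thin blocks and the parts of the thick blocks. Put $V(x)=\bar a(x)\bar a(x)^T$ on thick blocks and $V(x)=0$ on thin ones. Then $|V(x)|\le4$. For $R\subseteq P$ let $w_R$ be the largest weight in $R$.

**LEMMA 4.5.** *Suppose $\pi$ maps every $R\in\Pi$ into itself, and*
$$J(\pi):=\sum_{R\in\Pi}w_R\Big|\sum_{x\in R}\big(V(\pi x)-V(x)\big)\Big|=O(n/D^2).$$
*Then $err(\pi)=O(\epsilon n^2)$.*

**Proof:** Let $f$ be a test function and $Q$ a thick block. We have $a(x)-a(\pi x)=\bar a(x)-\bar a(\pi x)$. Lemma 4.3 and the inequality $|z|\le1/D+Dz^2$ give
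$$|f(x)-f(\pi x)|\le16\epsilon\Big(2+D^2\langle\theta,\bar a(x)\rangle^2+D^2\langle\theta,\bar a(\pi x)\rangle^2\Big).$$
Also $\langle\theta,\bar a(\pi x)\rangle^2=\langle\theta,\bar a(x)\rangle^2+\theta^T(V(\pi x)-V(x))\theta$. So by Lemma 4.4,
$$\sum_{x\in Q}|f(x)-f(\pi x)|=O\Big(\epsilon|Q|+\epsilon D^2\sum_{R\in\Pi,\,R\subseteq Q}\Big|\sum_{x\in R}(V(\pi x)-V(x))\Big|\Big).$$
On a thin block the sum is at most $2\epsilon|Q|$. Weights within a block differ by a factor of at most 2. Hence Claim 4.1 applies with $T=O(\epsilon n+\epsilon D^2J(\pi))=O(\epsilon n)$. $\square$

**THEOREM 2.** *For all $n,d\ge1$ and $0<\epsilon\le1/2$, every multiset $P$ of $n$ points in $\mathbb R^d$ has an $\epsilon$-coreset of size*
$$O\big(G(d,\epsilon/K)+\epsilon^{-1}\log(2+\epsilon n)\big).$$
*It consists of points of $P$ and satisfies $err(\pi)\le\epsilon\cdot Opt$.*

**Proof:** Map each thin block to one of its points. Now let $R$ be a part of a thick block. If $|R|\le D^4$, leave its points in place. Otherwise split $R$ into $D^4$ groups of size at most $2|R|/D^4$, and map each group to an independent uniform point of $R$.

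The sum $\sum_{x\in R}(V(\pi x)-V(x))$ has mean zero and expected squared norm at most $32|R|^2/D^4$. Fix a choice for which its norm is at most $6|R|/D^2$. Then $J(\pi)=O(n/D^2)$, and Lemma 4.5 gives $err(\pi)=O(\epsilon\cdot Opt)$.

Each thick block contributes at most $2^{8D}D^4$ points. By Lemma 4.2 the size is $(O(1)/(\epsilon D))^D+O(\Lambda)$. Running the construction with $\epsilon$ divided by a constant proves the theorem. $\square$

## 5. CORESETS IN DATA STREAMS

Now $P$ is a set of distinct points in $\{1,\dots,\Delta\}^d$, given by a dynamic stream. At the end of the stream the algorithm must output the multiset $\pi(P)$. Space means the number of bits kept during the stream. We make no claims about running time.

### 5.1 Insertions and deletions

We show that an importance sample is a coreset. Importance sampling was used in [3] to preserve the optimal value. We give a simple sampler whose multiplicities are integers. Assume $n\ge2$, and let $w$ be the weight from Section 4, so that $w(x)\le1+|x-o|/\rho$.

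Let $\mathcal U$ consist of the whole grid and the sets
$$\{x:\lfloor x_c/2^i\rfloor\equiv r \pmod 8\},\qquad 1\le c\le d,\quad0\le i\le\log_2\Delta,\quad0\le r<8.$$
For $x\in P$ let $n_x$ be the minimum of $|P\cap U|$ over all $U\in\mathcal U$ that contain $x$.

**CLAIM 5.1.** *$n_x\,w(x)=O(\sqrt d\,n)$.*

**Proof:** At most one point lies at distance less than $1/2$ from $o$, so $\rho\ge1/4$. If $\|x-o\|_\infty<2$, then $w(x)=O(\sqrt d)$, and $n_x\le n$ suffices.

Otherwise choose $c$ and $i$ with $\|x-o\|_\infty=|x_c-o_c|\in[2^{i+1},2^{i+2})$. Then $\lfloor x_c/2^i\rfloor$ and $\lfloor o_c/2^i\rfloor$ differ by 2, 3 or 4. So every $y$ with the same residue as $x$ has $|y-o|>2^i\ge|x-o|/(4\sqrt d)$. This gives $n_x|x-o|\le4\sqrt d\,n\rho$, and the claim follows together with $n_x\le n$. $\square$

Fix a parameter $m$ and a pairwise independent uniform hash function $\psi$ from the grid to $\{0,\dots,2^b-1\}$, where $b=\lceil d\log_2\Delta\rceil$. Let $k(z)$ be the largest power of two not exceeding $\max\{1,z/m\}$. The sample gives $x\in P$ the multiplicity $s(x)=k(n_x)$ if $k(n_x)$ divides $\psi(x)$, and $s(x)=0$ otherwise. The $s(x)$ are pairwise independent, with mean 1 and variance at most $n_x/m$.

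The algorithm maintains the sum of the points and all counts $|P\cap U|$. For each $U\in\mathcal U$ and each power of two $k\le2^b$ it also tracks the set $\{x\in P\cap U: k\text{ divides }\psi(x)\}$. It stores the cardinality of this set and the first $40m|\mathcal U|$ power sums of the indices of its points, modulo a prime larger than $\Delta^d$ and $40m|\mathcal U|$. By Newton's identities, these determine the set if it has at most $40m|\mathcal U|$ points. All stored quantities are sums, so deletions are handled by subtraction.

For $k=k(|P\cap U|)$ the set has expected size at most $2m$. By Markov's inequality and a union bound, we recover all these sets, and hence $s$, with probability at least $19/20$.

Finally we correct the total multiplicity to $n$. If it is too large, we remove the copies closest to $o$. If it is too small, we add copies of the sampled point closest to $o$. The result $s^*$ is the output.

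For the analysis, consider a partition of $P$ in which weights within a part differ by a factor of at most 2, together with vectors $V(x)$ of norm at most 4. Both must be independent of $\psi$. Define the *imbalance*
$$I(s)=\sum_Rw_R\Big(\Big|\sum_{x\in R}(s(x)-1)\Big|+\Big|\sum_{x\in R}(s(x)-1)V(x)\Big|\Big).$$

**LEMMA 5.2.** *If there are $N$ parts, then $\mathbf E\,I(s)=O(n\,d^{1/4}\sqrt{N/m})$. If $I(s)\le n/2$, then $\sum_xw(x)|s^*(x)-s(x)|=O(I(s))$.*

**Proof:** By pairwise independence and Claim 5.1, the term of $R$ has expectation at most
$$5w_R\Big(\sum_{x\in R}n_x/m\Big)^{1/2}=O\Big(\big(\sqrt d\,n\,w_R|R|/m\big)^{1/2}\Big).$$
Since $\sum_Rw_R|R|\le4n$, Cauchy–Schwarz gives the first statement.

The total multiplicity of $s$ differs from $n$ by at most $I(s)$, and its total weight is at most $4n+I(s)$. So if $I(s)\le n/2$, its copies have average weight $O(1)$. The correction adds or removes at most $I(s)$ copies, and it uses the lightest ones. $\square$

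**THEOREM 3.** *For $0<\epsilon\le1/2$ there is a one-pass algorithm for dynamic streams that outputs an $\epsilon$-coreset with probability at least $2/3$. It uses $G(d,\epsilon/K)\cdot\mathrm{poly}(\epsilon^{-1}d\log\Delta)$ bits. For constant $d\ge2$, $\epsilon^{-d}\,\mathrm{polylog}(\Delta/\epsilon)$ bits suffice.*

**Proof:** Use $\Pi$ and $V$ from Section 4.3. Since $n\le\Delta^d$, we know in advance a bound $N=(O(1)/(\epsilon D))^D+O(\epsilon^{-1}d\log\Delta)$ on $|\Pi|$. Let $m$ be a large constant times $\sqrt d\,N/\epsilon^4$. By Lemma 5.2, with probability at least $9/10$ we have $I(s)\le\epsilon^2n$, and hence $I(s^*)=O(\epsilon^2n)$.

Let $s^*(R)$ be the number of output copies in $R$. Choose a bijection $\pi$ from $P$ to the output that maps $\min\{|R|,s^*(R)\}$ points of each part $R$ into $R$. Let $\pi'$ agree with $\pi$ on these points and fix all others. The multiset $\pi'(R)$ differs from the output in $R$ by $\big|s^*(R)-|R|\big|$ copies. Hence
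$$J(\pi')\le4I(s^*)=O(n/D^2),$$
and Lemma 4.5 gives $err(\pi')=O(\epsilon n^2)$.

In normalized coordinates $|x-y|\le w(x)+w(y)$, so $\sum_x|\pi x-\pi'x|\le I(s^*)$. Therefore $err(\pi)\le err(\pi')+2nI(s^*)=O(\epsilon n^2)$.

For constant $d\ge2$ we use Dudley's hierarchical matching [6] instead. For $0\le\ell\le\lceil\log_2(1/\epsilon)\rceil$, cut each shell $2^j\le w<2^{j+1}$ by the dyadic cubes of side $2^{j-\ell}$. This gives nested partitions. Level $\ell$ has $O(2^{\ell d}\log n)$ parts, and a part $R$ has diameter $O(2^{-\ell}w_R)$. Let $I_\ell$ be the imbalance of level $\ell$ with $V=0$. By Lemma 5.2,
$$\mathbf E\sum_\ell2^{-\ell}I_\ell(s)=O\Big(n\,\epsilon^{1-d/2}\log(2/\epsilon)\sqrt{(\log n)/m}\Big).$$

Let $m$ be a large constant times $\epsilon^{-d}\log\Delta\,\log^2(2/\epsilon)$. Then the sum is at most $\epsilon n$ with probability at least $9/10$. Passing to $s^*$ adds $O(I_0(s))$ to each $I_\ell$, so the sum stays $O(\epsilon n)$.

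Match $P$ to the output inside the parts, finest level first, and match the rest arbitrarily. The points and copies still unmatched after level $\ell$ have total weight at most $I_\ell(s^*)$. So the total movement is $O(\epsilon n+\sum_\ell2^{-\ell}I_\ell(s^*))=O(\epsilon n)$, and again $err(\pi)=O(\epsilon n^2)$.

In both cases we finish by dividing $\epsilon$ by a constant. $\square$

An $\epsilon$-coreset of an $\epsilon$-coreset is a $3\epsilon$-coreset. So the output can afterwards be reduced offline to the size in Theorem 2.

### 5.2 A lower bound on the space

Theorem 1 does not bound the space, because a large coreset might be generated from a short memory state. We show that the multiset alone, without the map $\pi$, reveals much of the input.

**THEOREM 4.** *Let $d\ge3$, $0<\epsilon\le\epsilon_0$ and $\Delta\ge K\,G(d,K\epsilon)/\epsilon$. Every one-pass algorithm that outputs an $\epsilon$-coreset with probability at least $2/3$ uses $\Omega(G(d,K\epsilon))$ bits, even without deletions.*

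**Proof:** Let $t$ attain $G(d,K\epsilon)$, and let $\gamma=K\epsilon t\le1$. Let $X$ be a $\gamma$-separated set of $M=\lceil\gamma^{-t}\rceil$ points in the unit ball of $\mathbb R^t$. Since $d\ge3$, we have $M\ge(3K\epsilon)^{-3}$.

The input consists of a random subset $X'\subset X$ of size $r=\lfloor M/48\rfloor$ and $\lceil r/(2t)\rceil$ copies of each anchor. So $n\le3r$. As in Theorem 1, we first move all possible input points by $O(\epsilon)$ to distinct grid points. A coreset of the moved set approximates every cut of the unmoved set within $O(\epsilon n^2)$. Fix the random bits so that the algorithm succeeds on at least two thirds of the sets $X'$.

Consider such an $X'$, with output $\pi(P)$. For disjoint $A,B\subseteq P$, the total distance between $A$ and $B$ is $\frac12(cut(A)+cut(B)-cut(A\cup B))$. So it too is preserved within $O(\epsilon n^2)$.

For an anchor $y$, let $F_y(z)$ be the mean of $|z-\pi c|$ over the copies $c$ of $y$. Let $F=(F_y)_{y\in Y}$. Given signs $g\in\{\pm1\}^Y$, split the anchor copies according to $g$, and split $X'$ according to the sign of $\langle g,\varphi(x)-F(\pi x)\rangle$. The four resulting pairs of sets give
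$$\frac r{2t}\sum_{x\in X'}\big|\langle g,\varphi(x)-F(\pi x)\rangle\big|=O(\epsilon n^2).$$

By Khintchine's and Markov's inequalities, three quarters of the points of $X'$ satisfy $|\varphi(x)-F(\pi x)|=O(\epsilon t)$. Call them *good*, and fix a good point $x_0$. Since $K$ is large, this error is at most 1. So for good $x$ and any anchor $y$,
$$|\pi x-\pi x_0|\le F_y(\pi x)+F_y(\pi x_0)\le6.$$

Next we describe $F$ approximately with few bits. For each anchor $y$, sample $k=\lceil1/(\epsilon^2t)\rceil$ of its copies $c_1,\dots,c_k$ independently, and set
$$\tilde F_y(z)=|x_0-y|+\frac1k\sum_{i=1}^k\big(|z-\pi c_i|-|\pi x_0-\pi c_i|\big).$$
For $z=\pi x$ with $x$ good, each summand has absolute value at most 6. Hence
$$\mathbf E|\tilde F(\pi x)-\varphi(x)|\le O(\epsilon t)+\sqrt{72t/k}=O(\epsilon t).$$
So for some sample, at least $r/2$ points $x\in X'$ satisfy $|\tilde F(\pi x)-\varphi(x)|<\gamma/(2\sqrt2)$.

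For each output point $z$, list an $x\in X$ whose vector $\varphi(x)$ is nearest to $\tilde F(z)$. The list has at most $3r$ entries, and by Claim 3.3 it contains at least half of $X'$. It is determined by the memory state, by $x_0$, and by the positions of $\pi x_0$ and the $2tk$ sampled points in the output. Apart from the memory state, this takes $O(\epsilon^{-2}\log M)$ bits.

A fixed list contains half of a random $X'$ with probability at most $2^r(3r/M)^{r/2}\le2^{-r}$. So the memory has at least $r-O(\epsilon^{-2}\log M)$ bits. This is $\Omega(M)$, because $M\ge(3K\epsilon)^{-3}$ and $\epsilon\le\epsilon_0$. $\square$

## 6. OTHER PROBLEMS

### 6.1 Partitions into many clusters

The coreset of Theorem 2 preserves the total inter-cluster distance of every partition within $\epsilon\cdot Opt$, whatever the number of clusters. To see this, give each cluster a random sign and let $g(x)$ be the sign of the cluster of $x$. The inter-cluster distance is
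$$\frac12\sum_{x,y}\big(1-\mathbf E\,g(x)g(y)\big)|x-y|,$$
so it changes by at most $err(\pi)$.

### 6.2 Weak regularity

The regularity lemma of [9] measures error against $n^2$ times the largest entry of the matrix. For that error measure, normalize the diameter to 1 in Section 4 instead of $\rho$. All weights are then at most $\sqrt2$, so there are no thin blocks and only one shell. The term $\Lambda$ disappears.

Thus every Euclidean distance matrix is within $\epsilon n^2\,\mathrm{diam}(P)$, in cut norm, of a block-constant Euclidean distance matrix with $2^{O(1/\epsilon)}$ classes. The proof of Lemma 3.4 shows that $2^{\Omega(1/\epsilon)}$ classes can be necessary. For graphs the exponent is $\Theta(1/\epsilon^2)$ [4, 9].

## 7. CONCLUSIONS

We have determined the size of the MaxCut coresets of Frahling and Sohler in every dimension, up to constant factors in the size and in $\epsilon$. Unlike coresets for $k$-median, they must grow with $n$, and they must be exponential in $\min(d,1/\epsilon)$.

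Two questions remain. Our space lower bound does not cover $d\le2$, and the logarithmic factors in the space are not determined. Also, our construction uses the Euclidean norm both in the inversion and in the factorization. It would be interesting to know the coreset size in $\ell_p$ for $2<p<\infty$.

## 8. REFERENCES

[1] I. Bender and R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.

[2] M. Boedihardjo, T. Strohmer, and R. Vershynin. Covariance's loss is privacy's gain: computationally efficient, private and accurate synthetic data. *Foundations of Computational Mathematics*, 2024.

[3] X. Chen, S. H.-C. Jiang, and R. Krauthgamer. Streaming Euclidean Max-Cut: dimension vs data reduction. *Proc. STOC*, 2023.

[4] D. Conlon and J. Fox. Bounds for graph regularity and removal lemmas. *Geometric and Functional Analysis*, 22, 2012.

[5] A. Dallal and R. Krauthgamer. Dimension reduction and coresets for min-sum $k$-clustering. arXiv:2610.38920, 2026.

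[6] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40, 1969.

[7] W. Fernandez de la Vega and C. Kenyon. A randomized approximation scheme for metric MAX-CUT. *Journal of Computer and System Sciences*, 63, 2001.

[8] G. Frahling and C. Sohler. Coresets in dynamic geometric data streams. *Proc. STOC*, 2005.

[9] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

[10] S. Har-Peled and A. Kushal. Smaller coresets for $k$-median and $k$-means clustering. *Discrete & Computational Geometry*, 37, 2007.

[11] P. Indyk. Algorithms for dynamic geometric problems over data streams. *Proc. STOC*, 2004.

[12] V. Jain, A. Sah, and M. Sawhney. Optimal minimization of the covariance loss. *IEEE Transactions on Information Theory*, 69, 2023.

[13] C. Lammersen, A. Sidiropoulos, and C. Sohler. Streaming embeddings with slack. *Proc. WADS*, 2009.

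[14] N. Menand and E. Waingarten. Streaming and massively parallel algorithms for Euclidean Max-Cut. arXiv:2503.14362, 2025.

[15] I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the AMS*, 44, 1938.

[16] C. Sohler and D. P. Woodruff. Strong coresets for $k$-median and subspace approximation: goodbye dimension. *Proc. FOCS*, 2018.

[17] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.
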